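\documentclass{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage[lined,boxed,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vf}{\hat{\mathbf{f}}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\vth}{\boldsymbol{\theta}}
\newcommand{\veta}{\boldsymbol{\eta}}
\newcommand{\sF}{\mathbf{F}}
\newcommand{\sK}{\mathbf{K}}
\newcommand{\sS}{\mathbf{S}}
\newcommand{\sZ}{\mathbf{Z}}

\begin{document}

\title{A Short Proof of the Safe Screening Rule\\ for Sparse Support Vector Machine}
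\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{The Primal Form of Sparse SVM}
Let the columns $\mathbf{x}_1,\ldots,\mathbf{x}_n$ of $\mathbf{X}\in\IR^{m\times n}$ be samples with labels $\vy\in\{-1,+1\}^n$, and let its rows $\mathbf{f}_1^\top,\ldots,\mathbf{f}_m^\top$ be the features. Put $\vf_j=\mathrm{diag}(\vy)\,\mathbf{f}_j$. We write $\|\cdot\|$ for the Euclidean norm and $\vu_+$ for the entrywise positive part of $\vu$. With its slack variables eliminated, the L1-regularized L2-loss support vector machine (SVM) with parameter $\lambda>0$ is the problem\footnote{A minimizer exists. If both labels occur, the objective is continuous with bounded sublevel sets. Otherwise it vanishes at $\vw=\zero$, $w_0=y_1$.}
\begin{equation}\label{eq:primal}
\min_{\vw,\,w_0}~\frac12\|\vu_+\|^2+\lambda\|\vw\|_1,
\qquad \vu=\one-w_0\vy-\sum_{j=1}^m w_j\vf_j .
\end{equation}

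Zhao and Liu~\cite{zhao-liu} use the solution for one value of $\lambda$ to find, in time $O(mn)$, features that must have weight zero for a smaller value (see also~\cite{zhao-liu-cox}). Their main result is a closed form for the minimum of a linear function over the intersection of a ball, a halfspace and a hyperplane~\cite[Theorems~6.5, 6.7 and 6.9, with their corollaries]{zhao-liu}. We prove it in Sections~\ref{sec:subspace}--\ref{sec:pos} from the Cauchy--Schwarz inequality and one line segment. The other sections supply the link with the SVM and match our formula with theirs. No duality theorem and no cited result is used in the proofs.

\section{The Dual Variable and Its Variational Inequality}
The dual feasible set of the SVM is
\[
\sF=\left\{\veta\in\IR^n:~\veta\succcurlyeq\zero,~~\vy^\top\veta=0,~~|\vf_j^\top\veta|\le1,~j=1,\ldots,m\right\}.
\]
The known facts that screening needs can be read directly from Eq.~(\ref{eq:primal}). The bound by $\|\vw\|_1$ in the next proof is the H\"older bound used for the Lasso in~\cite{yamada,tran}.

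\begin{proposition}\label{prop:vi}
Let $(\vw,w_0)$ be any minimizer of Eq.~(\ref{eq:primal}), and let $\vth=\vu_+/\lambda$. Then $\vth\in\sF$, we have $w_j=0$ whenever $|\vf_j^\top\vth|<1$, and
\begin{equation}\label{eq:vi}
\left(\frac{\one}{\lambda}-\vth\right)^\top(\veta-\vth)\le0\qquad\mbox{for all }\veta\in\sF .
\end{equation}
\end{proposition}

\begin{proof}
The partial derivatives of $\frac12\|\vu_+\|^2$ in $w_0$ and $w_j$ are $-\lambda\vy^\top\vth$ and $-\lambda\vf_j^\top\vth$. Minimality in each coordinate therefore gives
\[
\vy^\top\vth=0,\qquad |\vf_j^\top\vth|\le1,\qquad w_j\,\vf_j^\top\vth=|w_j| ,
\]
and the first two claims follow. For $\veta\in\sF$,
\[
(\one-\vu_+)^\top\veta~\le~(\one-\vu)^\top\veta~=~\sum_{j=1}^m w_j\,\vf_j^\top\veta~\le~\|\vw\|_1 .
\]
Both inequalities are equalities at $\veta=\vth$. Subtracting that instance and dividing by $\lambda$ gives Eq.~(\ref{eq:vi}).
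\end{proof}

By Eq.~(\ref{eq:vi}), $\|\veta-\one/\lambda\|^2\ge\|\vth-\one/\lambda\|^2+\|\veta-\vth\|^2$ on $\sF$. So $\vth$ is the unique point of $\sF$ nearest to $\one/\lambda$, which is how the dual solution is defined in~\cite{zhao-liu}. In particular, it does not depend on the choice of minimizer.

\section{Screening Rule Based on Two Projections}
Fix $\lambda_1>\lambda_2>0$, with dual solutions $\vth_1$ (known) and $\vth_2$ (unknown). We enclose $\vth_2$ in a set $\sK$ and compute the minimum of $\vf^\top\vth$ over $\sK$ for an arbitrary $\vf\in\IR^n$. Throughout, $\vv/\|\vv\|$ means $\zero$ when $\vv=\zero$.

\subsection{Constructing the Set $\sK$}
Define
\[
\va=\frac{\one}{\lambda_1}-\vth_1,\qquad \vb=\frac12\left(\frac{\one}{\lambda_2}-\vth_1\right).
\]
As in~\cite{sasvi,zhao-liu}, apply Eq.~(\ref{eq:vi}) at $\lambda_1$ with $\veta=\vth_2$, and at $\lambda_2$ with $\veta=\vth_1$. For $\vz=\vth_2-\vth_1$ the results read $\va^\top\vz\le0$ and $(\vz-2\vb)^\top\vz\le0$. Also $\vy^\top\vz=0$. Hence $\vth_2$ lies in
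\begin{equation}\label{eq:K}
\sK=\vth_1+\sZ,\qquad
\sZ=\left\{\vz:~\|\vz\|^2\le2\vb^\top\vz,~~\vy^\top\vz=0,~~\va^\top\vz\le0\right\}.
\end{equation}
This is the set of Zhao and Liu. They measure from the center of the ball. We measure from $\vth_1$, because the sphere and both hyperplanes pass through that point.

\subsection{Computing the Minimum on a Subspace}\label{sec:subspace}
For an orthogonal projection $R$, let
\[
\sS_R=\left\{\vz\in\mathrm{range}(R):~\|\vz\|^2\le2\vb^\top\vz\right\}.
\]
On the range of $R$ we have $\vb^\top\vz=(R\vb)^\top\vz$, so $\sS_R$ is the ball $\|\vz-R\vb\|\le\|R\vb\|$ of that subspace. By the Cauchy--Schwarz inequality, $\vf^\top\vz=(R\vf)^\top\vz$ is minimized over $\sS_R$ at
\begin{equation}\label{eq:zR}
\vz_R=R\vb-\|R\vb\|\,\frac{R\vf}{\|R\vf\|}.
\end{equation}
Let $P$ and $Q$ be the orthogonal projections onto $\{\vy\}^\perp$ and $\{\vy,\va\}^\perp$. Then $\sS_Q\subseteq\sZ\subseteq\sS_P$, and Eq.~(\ref{eq:zR}) gives
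\begin{equation}\label{eq:tau}
\va^\top\vz_P=\|P\vb\|\,\tau,\qquad\mbox{where}\quad
\tau=(P\va)^\top\left(\frac{P\vb}{\|P\vb\|}-\frac{P\vf}{\|P\vf\|}\right).
\end{equation}

\subsection{The Case: $\tau\le0$}\label{sec:neg}
Here $\va^\top\vz_P\le0$, so $\vz_P\in\sZ$. Since $\vz_P$ minimizes $\vf^\top\vz$ over the larger set $\sS_P$, it does so over $\sZ$.

\subsection{The Case: $\tau>0$}\label{sec:pos}
Take any $\vz\in\sZ$. Since $\va^\top\vz\le0\le\va^\top\vz_P$, the segment from $\vz$ to $\vz_P$ contains a point $\vz'$ with $\va^\top\vz'=0$. The segment lies in the ball $\sS_P$, so $\vz'\in\sS_Q$. The linear objective does not increase along the segment, because $\vf^\top\vz_P\le\vf^\top\vz$. Therefore
\[
\vf^\top\vz_Q~\le~\vf^\top\vz'~\le~\vf^\top\vz ,
\]
and the point $\vz_Q\in\sZ$ minimizes $\vf^\top\vz$ over $\sZ$.

Substituting Eq.~(\ref{eq:zR}) into the objective completes the proof of the main theorem.

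\begin{theorem}\label{th:main}
Let $\vf\in\IR^n$. Put $R=P$ if $\tau\le0$, and $R=Q$ if $\tau>0$. Then $\vth_1+\vz_R$ minimizes $\vf^\top\vth$ over $\sK$, and
\begin{equation}\label{eq:main}
M(\vf):=-\min_{\vth\in\sK}\vf^\top\vth=\|R\vb\|\,\|R\vf\|-(R\vb)^\top R\vf-\vf^\top\vth_1 .
\end{equation}
\end{theorem}

The derivation in~\cite{zhao-liu} has three multipliers and four cases. It solves two quadratic equations, selects a root of each, and needs a one-parameter family of auxiliary balls for its last case. Wang et al.~\cite{slores} treat a set of the same shape for logistic regression, and they already use $P$. They establish strong duality, separate the features with $P\vf$ zero or opposite to the projected normal, and solve a quadratic equation for a multiplier.

The shortest earlier route known to us is to apply $P$ and then quote the formula for a ball cut by a halfspace~\cite[Theorem~2]{sasvi}, \cite[Lemma~3]{xiang}. That formula contains the difficulty. It is usually derived by Lagrangian duality, as in~\cite{elghaoui}; a related test in~\cite{herzet} rests instead on the concavity of a function of one variable. The proof above has no dual problem and no scalar optimization. Its only computation, Eq.~(\ref{eq:zR}), gives both values and also the test that chooses between them. It needs no strictly feasible point, and it covers zero and collinear vectors without further argument.

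The geometry behind the two cases is known: Liu et al.~\cite{sasvi} draw it to illustrate their formulas for the Lasso. The segment step is the standard reason why a violated constraint may be taken to be tight, as in Seidel's algorithm for linear programming~\cite{seidel}. We claim only the observation that this step, with the origin at $\vth_1$, replaces the whole calculation.

\subsection{Recovering the Three Formulas of Zhao and Liu}
In~\cite{zhao-liu}, $P_{\vv}$ denotes the projection onto $\{\vv\}^\perp$. In that notation $P=P_{\vy}$ and $Q=P_{P_{\va}(\vy)}\circ P_{\va}$, because $\va$ and $P_{\va}(\vy)$ are orthogonal and have the same span as $\va$ and $\vy$. Their $\va$ has unit length. A positive rescaling of $\va$ changes neither $\sK$ nor the statement below.

\begin{corollary}[Zhao and Liu]\label{cor:zl}
Let $\delta=\frac12\left(\frac1{\lambda_2}-\frac1{\lambda_1}\right)$.
\begin{enumerate}
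\item[(i)] If $P\va$ and $P\vf$ are nonzero and the cosine of their angle is $-1$, then
\[
M(\vf)=\frac{\|P\vf\|}{\|P\va\|}\,\va^\top\vth_1 .
\]
\item[(ii)] If $\tau\le0$, then
\[
M(\vf)=\|P\vb\|\,\|P\vf\|-(P\vb)^\top P\vf-\vf^\top\vth_1 .
\]
\item[(iii)] If $\tau>0$, or more generally if some minimizer over $\sZ$ has $\va^\top\vz=0$, then
\[
M(\vf)=\delta\left(\|Q\one\|\,\|Q\vf\|-(Q\one)^\top Q\vf\right)-\vf^\top\vth_1 .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
In (i), $P\vf=-\kappa P\va$ with $\kappa=\|P\vf\|/\|P\va\|$. Every $\vth\in\sK$ has $P\vth=\vth$, so $-\vf^\top\vth=\kappa\,\va^\top\vth\le\kappa\,\va^\top\vth_1$, with equality at $\vth_1\in\sK$. Part (ii) is Eq.~(\ref{eq:main}). In (iii), the minima over $\sZ$ and $\sS_Q$ agree, so Eq.~(\ref{eq:main}) holds with $R=Q$. Finally, $\vb=\frac12\va+\delta\one$ gives $Q\vb=\delta Q\one$.
\end{proof}

These are Corollaries~6.6, 6.8 and 6.10 of~\cite{zhao-liu}. The last of them assumes that the halfspace has a positive multiplier, which implies the hypothesis of (iii) by complementary slackness. Their Theorems~6.5, 6.7 and 6.9 state the same values in the form $\min_{\sK}\vf^\top(\vth-\mathbf{c})=-M(\vf)-\vf^\top\mathbf{c}$, with $\mathbf{c}=\vth_1+\vb$ in the first two and $\mathbf{c}=\vth_1+\delta P_{\va}(\one)$ in the third.

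The first two theorems also list multipliers. These are numbers $\alpha,\beta\ge0$ and $\rho$ with
\[
\vf+\alpha\va+\beta(\vz-\vb)+\rho\vy=\zero
\]
at a minimizer $\vz$, where $\alpha>0$ only if the halfspace constraint is tight and $\beta>0$ only if the ball constraint is tight. They can now be read off. In (i) take $\vz=\zero$ and $(\alpha,\beta)=(\kappa,0)$. In (ii), where their statement presupposes $P\vb\ne\zero$ and $P\vf\ne\zero$, take $\vz=\vz_P$ and $(\alpha,\beta)=(0,\|P\vf\|/\|P\vb\|)$. In both cases $P$ annihilates $\vf+\alpha\va+\beta(\vz-\vb)$, so the equation holds with $\rho=-(\vf+\alpha\va-\beta\vb)^\top\vy/n$.

Four misprints in~\cite{zhao-liu} have been corrected above.
\begin{itemize}
\item[1.] There $\va$ is defined as a positive multiple of $\vth_1-\one/\lambda_1$, but the computations impose $\va^\top\vz\le0$. That constraint agrees with the variational inequality when $\va$ has the sign used here and in~\cite{sasvi}.
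\item[2.] Corollary~6.6 admits the cosine $+1$, although Theorem~6.5 and the algorithm do not. For that cosine the expression in (i) equals $M(-\vf)$.
\item[3.] In Theorem~6.7 the second term of $\rho$ has a minus sign. The derivation before it has the correct plus sign.
\item[4.] In Corollary~6.10 the term $-\vf^\top\vth_1$ is inside the bracket multiplied by $\delta$. Theorem~6.9, from which it is deduced, gives it outside.
\end{itemize}

\subsection{The Screening Algorithm}
Algorithm~\ref{alg:main} evaluates Eq.~(\ref{eq:main}) at $\pm\vf_j$ for every feature. As usual for sequential rules, $\vth_1$ is assumed to be exact; see~\cite{fercoq} for a discussion of this assumption.

\begin{algorithm}[ht]
\KwIn{$\mathbf{X}$, $\vy$, $\lambda_1>\lambda_2>0$, $\vth_1$.}
\KwOut{the set $\mathbb{L}$ of retained features.}
form $\va$ and $\vb$, and set $\mathbb{L}=\emptyset$\;
\For{$j=1,\ldots,m$}{
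  evaluate $M(\vf_j)$ and $M(-\vf_j)$ by Eq.~(\ref{eq:tau}) and Eq.~(\ref{eq:main})\;
  \If{$\max\{M(\vf_j),M(-\vf_j)\}\ge1$}{add $j$ to $\mathbb{L}$\;}
}
\Return{$\mathbb{L}$}\;
\caption{The rule of Zhao and Liu, written with two projections.}\label{alg:main}
\end{algorithm}

\begin{corollary}[Zhao and Liu]
Algorithm~\ref{alg:main} takes $O(mn)$ operations and discards exactly the features with $\max_{\vth\in\sK}|\vf_j^\top\vth|<1$. Each of them has $w_j=0$ in every minimizer of Eq.~(\ref{eq:primal}) for $\lambda=\lambda_2$.
\end{corollary}

\begin{proof}
By the definition of $M$, the tested quantity is $\max_{\vth\in\sK}|\vf_j^\top\vth|$. Since $\vth_2\in\sK$, a discarded feature has $|\vf_j^\top\vth_2|<1$, and Proposition~\ref{prop:vi} gives $w_j=0$. With $\vp=P\va/\|P\va\|$, the projections are
\[
P\vv=\vv-\frac{\vy^\top\vv}{n}\,\vy,\qquad Q\vv=P\vv-(\vp^\top\vv)\,\vp ,
\]
so each feature costs $O(n)$ operations.
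\end{proof}

The precomputation described in~\cite{zhao-liu} remains available. The vectors $\vp$, $P\vb$ and $Q\vb$ lie in the span of $\vy$, $\one$ and $\vth_1$. A feature therefore enters only through $\vf^\top\vf$, $\vf^\top\vy$, $\vf^\top\one$ and $\vf^\top\vth_1$, and only the last of these changes with the parameters.

The algorithm in~\cite{zhao-liu} begins by testing the cosine in Corollary~\ref{cor:zl}(i). Theorem~\ref{th:main} shows that this branch can be dropped. Doing so also removes a division by zero at the usual start of a path, where $\vw=\zero$ and $w_0=\vy^\top\one/n$ solve Eq.~(\ref{eq:primal}) for $\lambda_1$. There $\va=w_0\vy/\lambda_1$, so $P\va=\zero$ and the cosine is undefined, while $\tau=0$ and Eq.~(\ref{eq:main}) applies as it stands.

\end{document}
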